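# ON THE LEARNING TIME OF MONOTONE AND NON-MONOTONE TRAINERS FOR FINITE PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A linear threshold unit learns by adding to its weight vector a multiple of the pattern just shown. Horibe [7] gave the name *trainer* to the function which determines this multiple from the class of the pattern and the response of the unit. He asked for trainers which reach a correct classification from any initial state, the patterns being drawn independently from a finite set.

Rosenblatt's fixed increment succeeds on every separable set, but it may take exponential time. Relaxation methods, logistic and exponential losses, and large or adaptive step sizes are other ways of choosing the multiple. It is natural to ask whether any choice makes the learning time polynomial. We shall see that the answer turns on convexity.

(I) For large $n$ there is a separable set of at most $n^2$ binary patterns of length $n$ with the following property. Stochastic gradient descent started at zero needs, with probability tending to one, more than $n^{n/120}$ steps for *every* non-increasing convex loss and *every* rule of step sizes. The loss and the step size may be chosen anew before each draw, with full knowledge of the patterns and of the past. Apart from the constant in the exponent, this matches the upper bound for Rosenblatt's rule (Theorem 1).

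(II) For real patterns with margin $\gamma$, the same procedures can need order $\gamma^{-2}$ steps already in dimension $O(\log(1/\gamma))$, with $O(\log^2(1/\gamma))$ patterns (Theorem 2).

(III) There is a trainer, depending only on $n$, which acts only on errors and learns every separable set of binary patterns having a constant input, from every initial state. Its expected time is polynomial in $n$, in the reciprocal of the least pattern probability, and in the logarithm of the size of the initial state (Theorem 3).

The lower bounds concern one uniformly drawn pattern per step and corrections of the right sign. They do not cover batch gradients, momentum, or the linear trainers of [7], which sometimes weaken a correct response. The trainer in (III) keeps a record in the digits of the weights and is not meant for practical use. It shows that the obstacle in (I) lies in the convexity of the loss, and not in the form of Horibe's recurrence.

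## 2. Formulation and definitions.

Let $F$ be a finite list of vectors in $\mathbb R^n$, called *stimuli*, each with a class $\xi(f)=\pm1$. Repetitions are allowed. We call $F$ *binary* if all components are 0 or 1 and the first component of every stimulus is 1. The first weight then serves as an adjustable threshold, and we take the fixed threshold of [7] to be zero.

DEFINITION 1. The *response* of a state $w\in\mathbb R^n$ to $f$ is $w\cdot f$. The stimulus is *misclassified* if $\xi(f)\,w\cdot f\le0$. A *solution* is a state which misclassifies no stimulus, and $F$ is *separable* if a solution exists. A list in the unit ball has *margin at least* $\gamma$ if some unit vector $w$ satisfies $\xi(f)\,w\cdot f\ge\gamma$ for all $f$.

DEFINITION 2. A *trainer* is a real function $\tau(u,v)$ of $u=\pm1$ and $v\in\mathbb R$. It acts on random stimuli $x_0,x_1,\dots$ by

$$w_{t+1}=w_t+\tau(\xi(x_t),\,w_t\cdot x_t)\,x_t. \tag{1}$$

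It is *error-correcting* if $\tau(u,v)=0$ for $uv>0$, and $u\,\tau(u,v)>0$ for $uv\le0$.

DEFINITION 3. A *procedure* selects at time $t$ a table $s_t:F\to[0,\infty)$ and then puts

$$w_{t+1}=w_t+s_t(x_t)\,\xi(x_t)\,x_t. \tag{2}$$

The table may depend on $F$, $\xi$, the whole past and auxiliary randomness. We call $s_t(x_t)$ the *size* of the step. The *mass* of a stimulus at time $t$ is the total size of the steps made on it before time $t$.

ASSUMPTION 1. The stimulus $x_t$ has a fixed distribution on $F$, and is independent of $x_0,\dots,x_{t-1},s_0,\dots,s_t$.

DEFINITION 4. The *learning time* $T^*$ is the first $t$ at which $w_t$ is a solution.

## 3. The class of monotone procedures.

DEFINITION 5. A procedure is *monotone with tolerance* $\Gamma\ge1$ if, for any two stimuli $f,g$ of the same class $\xi$,

$$\xi\,w_t\cdot g\le\xi\,w_t\cdot f\quad\text{implies}\quad s_t(g)\ge s_t(f)/\Gamma .$$

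Thus a worse response never receives a much smaller correction. Stochastic gradient descent with step sizes $\eta_t\ge 0$ and non-increasing convex losses $\ell_t$ has the table

$$s_t(f)=-\eta_t\,\ell_t'(\xi(f)\,w_t\cdot f),$$

where $\ell_t'$ is any selection of subgradients. It is monotone with tolerance 1. Division by $\|f\|^2$, as in the relaxation method, gives tolerance $n$ on a binary list. Multiplying the state by a positive number after each step, as in weight decay, also gives a monotone procedure once these factors are divided out.

Rosenblatt's rule belongs to the class. Started at zero, it makes at most $\gamma^{-2}$ corrections on a list of margin at least $\gamma$ (Novikoff [12]). For a separable binary list, Cramer's rule and Hadamard's inequality give a vector with all $\xi(f)\,w\cdot f\ge1$ and components at most $n^{n/2}$ in absolute value. Hence for $N$ equally probable stimuli we have, in the two cases,

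$$E(T^*)\le N\gamma^{-2},\qquad E(T^*)\le N\,n^{n+2}. \tag{3}$$

Exponential lower bounds are classical for the fixed increment [3], [11] and for the relaxation method [6], [14]. Maass and Turán [10] proved them for local rules in which each weight has boundedly many possible moves. These results restrict the sizes of the steps. The bounds known to us for arbitrary sizes, such as those of [8] and [16], keep presenting new directions and so do not exceed the dimension. The bounds of [4] and [15] restrict memory and use a separation oracle. Polynomial variants of the perceptron such as [5] maintain a rescaling matrix, and are not of the form (2).

In our class a single step may outweigh all earlier ones, so the size of the required weights proves nothing. We use another mechanism. Certain stimuli must receive large mass and certain others must not, while monotonicity makes it improbable that the former are corrected without the latter.

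## 4. A bound for the probability of avoiding guards.

In sections 4–6, $w_0=0$, the distribution on $F$ is uniform, and the procedure is monotone with tolerance $\Gamma$.

Suppose that two disjoint groups of positive stimuli are specified, called *wards* and *guards*. Suppose also that to each state $w$ there corresponds a set $P(w)$ of *protected* wards with the following property. Its members can be given pairwise disjoint sets of $D$ guards each, so that no guard has a greater response than the ward to which it is given.

The step at time $\nu$ is called protected if $x_\nu\in P(w_\nu)$. Let $H_t$ be the total mass of the guards at time $t$. For $\kappa>0$ put

$$X_t(\kappa)=\sum\min\Big(1,\frac{s_\nu(x_\nu)}{\Gamma\kappa}\Big),$$

the sum being over the protected steps with $\nu<t$.

LEMMA 1. *Let $T$ be a positive integer, $\Lambda\ge1$, $a\ge2$ and $b\ge0$. Consider the event that, for some $t\le T$ and some $\kappa>0$, all protected steps before time $t$ have size at most $\Lambda\Gamma\kappa$ and*

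$$X_t(\kappa)\ge a,\qquad H_t\le b\kappa .$$

*Its probability is at most*

$$T\log_2(4T\Lambda)\;2^{b}\,(1+D/2)^{1-a/2}.$$

*Proof.* On this event some protected step before time $t$ has size at least $\Gamma\kappa/T$. Let $\nu$ be the time of the first one, and $\sigma$ its size. The steps up to and including it contribute at most 2 to $X_t(\kappa)$. There is an integer $j$ such that $\kappa'=2^j\sigma/\Gamma$ lies in $[\kappa,2\kappa)$, and then $1/\Lambda\le2^j<2T$. So there are at most $T\log_2(4T\Lambda)$ possible pairs $(\nu,j)$.

Fix such a pair. After the step at time $\nu$, if its size $\sigma$ is positive, define $\kappa'$ as above and start a product $Z$ at 1. A later step of size $s$ multiplies $Z$ by

$$(1+D/2)^{\min(1,\,s/(\Gamma\kappa'))}\quad\text{if it is protected},$$

by $2^{-\min(1,\,s/\kappa')}$ if it is made on a guard, and by 1 otherwise.

If a protected ward would give the factor $(1+D/2)^y$, then by monotonicity each of its $D$ guards would give at most $2^{-y}$. Now

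$$(1+D/2)^y+D\,2^{-y}\le1+D\qquad(0\le y\le1),$$

since the left side is convex and equality holds at both ends. By assumption 1, $Z$ is therefore a non-negative supermartingale.

On our event, the product belonging to the appropriate pair reaches $(1+D/2)^{(a-2)/2}2^{-b}$. The maximal inequality, summed over the pairs, gives the assertion. q.e.d.

## 5. Learning time of monotone procedures, for binary patterns.

We use the following theorem of Alon and Vũ [2]: among invertible $(0,1)$-matrices of order $r$, the largest absolute value of an entry of the inverse is $r^{(1/2+o(1))r}$. Let $r$ be large, and put $R=r^{r/3}$.

LEMMA 2. *There are an invertible $(0,1)$-matrix of order at most $r+3$, with rows $b_0,\dots,b_h$, and a vector $u$ such that:*

(a) *$b_0\cdot u=-1$, and $b_i\cdot u=0$ for $i\ge1$;*

(b) *the first column consists of ones, and the first component of $u$ is $0$;*

(c) *the last column has its only $1$ in the row $b_h$, and the last component $u_*$ of $u$ is at most $-R$.*

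*Proof.* Take a matrix of order $r$ whose inverse has an entry of absolute value at least $R$. With a suitable row as $b_0$, the vector defined by (a) has a component $u_q$ with $|u_q|\ge R$.

Append a zero column, and then a row having ones in column $q$ and in the new column. The new component of $u$ is $-u_q$. If it is positive, repeat this operation with the new column in place of column $q$. This gives (c).

Finally put a column of ones in front, and insert the row $(1,0,\dots,0)$ after $b_0$. Each operation preserves invertibility. q.e.d.

Write $u=\sum\eta_ib_i$. Taking the inner product with $u$, and comparing first and last components, we find

$$\eta_0=-\|u\|^2\le-R^2,\qquad\sum_i\eta_i=0,\qquad\eta_h=u_*<0. \tag{4}$$

Our stimuli have four kinds of coordinates:

- the constant input;
- a block corresponding to the columns of the matrix, whose last coordinate is denoted by $*$;
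- the $6r$ edges of $r$ disjoint copies of the complete graph on $\{1,2,3,4\}$;
- $4r$ *tags* $(i,d)$, where $1\le i\le4$ and $1\le d\le r$.

There are at most $11r+4$ coordinates. We extend $u$ and the $b_i$ by zeros outside the block. Every stimulus has constant input 1, and its other ones are as follows.

(A) One negative stimulus has no other ones.

(B) For $1\le i\le h$, one stimulus has the ones of $b_i$. It is positive if $\eta_i\ge0$ and negative otherwise.

(C) One negative stimulus $z$ has the ones of $b_0$ and all $6r$ edges.

(D) For each copy and each vertex $i$, one positive stimulus has the three edges at $i$. These are the wards.

(E) Take the ward at a vertex $i$, another vertex $l$ of the same copy, and $d\le r$. Let $j,k$ be the remaining vertices. Replace the edge $il$ by $jk$, and add the coordinate $*$ and the tag $(i,d)$. The resulting positive stimulus is a guard of that ward, of *type* $l$.

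This list is separable. Give weight $-1$ to the constant input and weight 1 to every edge, which settles (A) and (D). The invertibility of the matrix allows us to settle (B) and (C) with the weights of the block. Large weights on the tags then settle (E).

Call a ward protected if, for some $l$, none of its $r$ guards of type $l$ has a greater response than the ward. The conditions of section 4 then hold with $D=r$.

LEMMA 3. *Let $w_t$ be a solution, let $M$ be the mass of $z$ at time $t$, and put $\delta=M/R$. Then $M>0$, $H_t\le\delta$, and every ward has mass between $M/4$ and $M$.*

*Proof.* Let $\beta$ be the weight of the constant input and $W$ the sum of all edge weights. For a ward let $S$ be the sum of its three edge weights. By (A) and (D), $S>-\beta>0$. The numbers $S$ add up to $2W$, so $0<S\le2W$.

By (C), $b_0\cdot w_t+\beta<-W$. From (4) and (B) we obtain

$$u\cdot w_t=\sum_i\eta_i(b_i\cdot w_t+\beta)\ge R^2W .$$

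On the other hand, lemma 2 gives $u\cdot w_t=M+u_*H_t\le M-RH_t$. Hence $M>0$, $H_t\le\delta$, and $0<S\le2M/R^2\le\delta$.

Fix a copy, and let $c_1,\dots,c_4$ be the masses of its wards, with sum $c$. The weight of the edge $ij$ is

$$c_i+c_j-M+e_{ij},\qquad 0\le e_{ij}\le H_t, \tag{5}$$

where $e_{ij}$ comes from the guards. Therefore

$$-3\delta\le2c_i+c-3M\le\delta .$$

Summation over $i$ gives $-2\delta\le c-2M\le2\delta/3$, and hence $|c_i-M/2|\le2\delta$. Since $R\ge8$, the lemma follows. q.e.d.

Formula (5) holds at every earlier time too, with the masses of that time. At all these times a tag has weight at most $\delta$. The same is true of the coordinate $*$, because apart from the guards it occurs only in the stimulus made from $b_h$, which is negative by (4).

Compare an unprotected ward at the vertex $i$ with a guard of type $l$ having a greater response. We obtain

$$c_i+c_l\le c_j+c_k+3\delta\qquad\text{for every } l\ne i. \tag{6}$$

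The next lemma shows that steps subject to (6) cannot quickly raise all four masses, however large they are.

LEMMA 4. *Four numbers start at zero. At each of at most $T$ moves, one of them, $c_i$, is increased. Suppose that at each move either the increase is at most $\Delta$, or just before it $c_i+c_l\le c_j+c_k+\Delta$ holds whenever $\{i,j,k,l\}=\{1,2,3,4\}$. Then the least of the four numbers never exceeds $T^2\Delta$.*

*Proof.* Arrange the numbers in increasing order, and let $g$ be the larger of the two lowest gaps. A move raises the minimum by at most $g$. So it suffices to show that a move raises $g$ by at most $\Delta$. This is clear for an increase of at most $\Delta$.

For a move of the other kind, let $y_1\le y_2\le y_3$ be the three numbers other than $c_i$. By hypothesis,

$$0\le y_3-y_2\le y_1-c_i+\Delta .$$

If $c_i\le y_1$, then $y_1-c_i$ and $y_2-y_1$ are at most $g$, and so $y_3-y_2\le g+\Delta$. If $c_i>y_1$, then $c_i\le y_1+\Delta$, so $y_2-y_1\le g+\Delta$ and $y_3-y_2\le\Delta$.

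In both cases $y_1-c_i$, $y_2-y_1$ and $y_3-y_2$ are all at most $g+\Delta$. After any increase of $c_i$, each of the two lowest gaps is bounded by one of these three differences. q.e.d.

Now put $T=\lfloor r^{r/10}\rfloor$, let $\Gamma\le r^{r/10}$, and suppose that $w_t$ is a solution for some $t\le T$. If some copy had received no protected step of size at least $\Gamma\delta$, then (6) and lemma 4 would apply with $\Delta=3\Gamma\delta$. With lemma 3 they would give

$$M/4\le3T^2\Gamma M/R,$$

which is false for large $r$.

Each of the $r$ copies has therefore received such a step, and $X_t(\delta)\ge r$. Also $H_t\le\delta$, and every protected step has size at most $M=R\delta$. By lemma 1,

$$\operatorname{prob}\{T^*\le T\}\le2T\log_2(4TR)\,(1+r/2)^{1-r/2}\le r^{-r/10}$$

for large $r$.

Given $n$, take $r=\lfloor(n-4)/11\rfloor$ and fill the unused coordinates with zeros. The number of stimuli is at most $12r^2+5r+4\le n^2$, and $r^{r/10}\ge n^{n/120}$ for large $n$. We have proved:

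THEOREM 1. *For every sufficiently large $n$ there is a separable binary list of at most $n^2$ stimuli in $\mathbb R^n$ with the following property. Under the uniform distribution, every monotone procedure with tolerance at most $n^{n/120}$ and $w_0=0$ satisfies*

$$\operatorname{prob}\{T^*\le n^{n/120}\}\le n^{-n/120}.$$

## 6. Sharpness of Novikoff's bound in logarithmic dimension.

With real stimuli the exponent in (3) can be matched. Let $\Gamma=1$, let $\gamma$ be small, and put

$$\varepsilon=7\gamma,\qquad m=\lceil300\log_2(1/\gamma)\rceil,\qquad T=\lfloor10^{-4}\gamma^{-2}\rfloor .$$

Let $h_i$ be the $i$-th unit vector of $\mathbb R^m$ minus $(1/m,\dots,1/m)$. In $\mathbb R^{m+2}$ take the wards and guards

$$f_i=(h_i,\ \varepsilon,\ 0),\qquad g_i=(2h_i,\ -10\varepsilon,\ 10\varepsilon),\qquad i=1,\dots,m .$$

All are positive, and each guard is listed $m$ times. Their lengths are at most 3, and their inner products with the unit vector $(0,\dots,0,1,2)/\sqrt5$ are at least $\varepsilon/\sqrt5$. Division by 3 thus gives a list of margin at least $\gamma$. This scaling does not affect the class of monotone procedures, and we omit it.

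Let $A$ and $H$ be the total masses of the wards and of the guards. Let $c_i$ be the mass of $f_i$ plus twice the total mass of the copies of $g_i$, and let $\bar c=(A+2H)/m$ be the mean of the $c_i$. Then

$$\begin{aligned}w\cdot f_i&=c_i-\bar c+\varepsilon^2(A-10H),\\ w\cdot g_i&=2(c_i-\bar c)+\varepsilon^2(200H-10A).\end{aligned} \tag{7}$$

If the least of all responses is attained by a guard, we declare all wards protected and give each one a copy of that guard. Otherwise none is protected. The conditions of section 4 hold with $D=1$. When no ward is protected, (7) gives

$$\bar c-\min_i c_i\le210\,\varepsilon^2H. \tag{8}$$

Suppose that $w_t$ is a solution, with $t\le T$. Summing the first line of (7) over $i$, we get $A_t>10H_t$. The same line gives $\bar c-\min c_i\le\varepsilon^2A_t$. Put $\delta=21\varepsilon^2A_t$. In view of (8), at time $t$ and at the time of every earlier unprotected step on a ward we have

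$$\bar c-\delta\le c_i\le\bar c+(m-1)\delta\qquad\text{for all } i. \tag{9}$$

Let $\nu_1<\dots<\nu_k$ be the times of these steps, and put $\nu_{k+1}=t$. By (9), the step at time $\nu_j$ has size at most

$$\bar c(\nu_{j+1})-\bar c(\nu_j)+m\delta .$$

Their total size is therefore at most $2A_t/m+km\delta$.

A ward is drawn with probability $1/(m+1)$. By Chernoff's bound, outside an event of probability at most $e^{-T/(3m+3)}$, wards are drawn at most $2T/m$ times before time $T$. Then the total size just considered is at most

$$2A_t/m+42T\varepsilon^2A_t\le A_t/2 .$$

So the protected steps have total size at least $A_t/2$.

Put $\kappa=3A_t/m$. By (9) at time $t$, every step has size at most $2A_t/m+m\delta\le\kappa$. Hence $X_t(\kappa)\ge m/6$, while $H_t\le\kappa m/30$. Lemma 1 with $\Lambda=1$ yields

$$\operatorname{prob}\{T^*\le T\}\le e^{-T/(3m+3)}+T\log_2(4T)\,2^{m/30}(3/2)^{1-m/12}.$$

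Since $2^{m/30}(3/2)^{-m/12}\le2^{-0.015m}\le\gamma^{4.5}$, we obtain:

THEOREM 2. *For every sufficiently small $\gamma>0$ there is a list of $O(\log^2(1/\gamma))$ stimuli, in dimension $O(\log(1/\gamma))$ and of margin at least $\gamma$, with the following property. Under the uniform distribution, every monotone procedure with tolerance $1$ and $w_0=0$ satisfies*

$$\operatorname{prob}\{T^*\le10^{-4}\gamma^{-2}\}\le\gamma .$$

By (3), Rosenblatt's rule is optimal in this class on that list, up to a factor $O(\log^2(1/\gamma))$.

## 7. Short sequences of corrections.

We now give up monotonicity, and work under the following assumption.

ASSUMPTION 2. The list $F$ is binary and separable, and every stimulus has probability at least $p>0$.

We merge repeated stimuli, so that their number $N$ is at most $\min(2^n,1/p)$. Because of the constant input,

$$1\le f\cdot g\le n\qquad(f,g\in F). \tag{10}$$

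Call $\xi(f)f$ a *signed stimulus*. If $S$ is a set of signed stimuli, a *correction* of a vector $W$ adds to it a positive multiple of some $b\in S$ with $b\cdot W<0$. We say that $W$ *solves* $S$ if $b\cdot W>0$ for all $b\in S$.

LEMMA 5. *Let $S$ have rank $q$, and let $W$ be orthogonal to no member of $S$. Then at most $q(n+1)$ corrections lead from $W$ to a vector which solves $S$.*

*Proof.* We use induction on $q$, the empty set being trivial. If $W$ does not solve $S$, take $a\in S$ with $a\cdot W<0$. Take a vector $u$ in the span of $S$ which solves $S$, and $k>0$ with $u\cdot(W+ka)>0$.

Let $W^*$ be the point nearest to $W+ka$ in the cone $\{w:b\cdot w\ge0\text{ for }b\in S\}$. By the Kuhn–Tucker conditions and Carathéodory's theorem,

$$W^*=W+ka+\sum_{b\in J}r_b\,b,$$

where $J\subset S$ is linearly independent, and $r_b>0$ and $b\cdot W^*=0$ for $b\in J$.

If $J'$ is a non-empty subset of $J$ and $e=\sum_{b\in J'}r_bb$, then

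$$\sum_{b\in J'}r_b\;b\cdot(W^*-e)=-\|e\|^2<0 .$$

So among the terms $r_bb$ not yet added, there is always one whose addition is a correction. Thus at most $n+1$ corrections lead from $W$ to $W^*$.

Since $u\cdot W^*>0$, the set $S_0=\{b\in S:b\cdot W^*=0\}$ has rank less than $q$. By (10), the induction hypothesis applies to $S_0$ with initial vector $a$.

Replace $k$ by $k+\varepsilon$. For small $\varepsilon>0$ the steps above remain corrections, and they end at $W^*+\varepsilon a$. Continue with the sequence for $S_0$, multiplied by $\varepsilon$. These steps are corrections, because $W^*$ is orthogonal to $S_0$. The final vector solves $S_0$, and for small $\varepsilon$ it solves the rest of $S$ as well. q.e.d.

Apply the lemma with initial vector $a\in S$. We obtain $b_1=a,b_2,\dots,b_m\in S$, with $m\le(n+1)^2$, and positive numbers $l_1,\dots,l_m$ such that

$$b_j\cdot\sum_{i<j}l_ib_i<0\quad(j\ge2),\qquad b\cdot\sum_{i\le m}l_ib_i>0\quad(b\in S). \tag{11}$$

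These are strict homogeneous inequalities in the $l_i$, with integer coefficients of absolute value at most $n$. By Cramer's rule we may take the $l_i$ to be integers not exceeding $(mn)^m$. We call the result a *plan* for $(S,a)$.

A plan can be computed in polynomial time from the Gram matrix of $S$. Indeed the order of the $b_j$ comes from at most $n$ pairs of linear and convex quadratic programs [9], and (11) is then a linear program.

A trainer will have to follow plans without being told which stimulus is shown, or even its length. Consider therefore the following auxiliary process. The first draw $y_1\in F$ is arbitrary. After the draw $y_t$, an integer $k_t\ge0$ is chosen, and we put

$$W_t=\sum_{s\le t}k_s\,\xi(y_s)\,y_s .$$

If $W_t$ is a solution, the process stops. Otherwise $y_{t+1}$ is drawn from the given distribution, conditioned on being misclassified by $W_t$.

LEMMA 6. *Let $L\ge4n$ be even. There is a rule for choosing $k_t$, computable in time polynomial in $L$, which uses only $n$, $L$, the classes of $y_1,\dots,y_t$, and the products $y_s\cdot y_{s'}$ for $s<s'\le t$. If $L\ge1/p$, then with probability at least $1-3L^4e^{-pL/2}$ it has the following properties:*

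(a) *the process stops after at most $L^5$ draws;*

(b) *all $k_t$ are less than $2^{L^5}$;*

(c) *$W_t\cdot f\ne0$ for all $t\ge1$ and $f\in F$.*

*Proof.* Put $k_1=1$. By (10), (c) holds for $t=1$. Write $a_s=\xi(y_s)y_s$. From now on only indices $s\ge2$ are considered.

The draws are divided into *rounds*. The first part of a round consists of $L$ draws with $k_t=0$. In the second part the rule waits, for at most $L$ draws, for a designated misclassified stimulus. It uses $k_t=0$ while waiting. When that stimulus appears it receives a positive $k_t$, and the round ends.

The misclassified set is constant until the end of the round. Call the round *good* if each member of this set appears in both halves of the first part, and the designated one appears in the second part. Given that all earlier rounds were good, this fails with probability at most $3Ne^{-pL/2}$.

While the rounds are good, every stimulus met has occurred at least twice by the end of a first part, and this remains true during the second part. Then $a_s=a_{s'}$ if and only if

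$$a_s\cdot a_i=a_{s'}\cdot a_i\qquad\text{for all } i\ne s,s' .$$

Indeed, if $a_s\ne a_{s'}$, their second occurrences would turn these equalities into $\|a_s-a_{s'}\|^2=0$. The rule can therefore recognize the stimuli it has met, and it knows their Gram matrix, including the diagonal.

Rounds are grouped into *phases*. After the first part of the first round of a phase, let $S$ be the set of signed stimuli met so far, and let $a$ be the latest. Let $K$ be $1$ plus $n$ times the sum of all integers chosen so far, including $k_1$. Compute a plan for $(S,a)$. In the $j$-th round of the phase, designate $b_j$ and give it $Kl_j$.

At the beginning of the phase all responses are non-zero integers of absolute value less than $K$, and during the phase they change by multiples of $K$. Hence (c) persists. The stimulus $b_1=a$ is misclassified in the first round. By (11), each later $b_j$ is misclassified in its own round, and the phase ends with a vector which solves $S$.

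Any further phase has a strictly larger $S$. So there are at most $N\le L$ phases, at most $L^3$ rounds, and at most $1+2L^4\le L^5$ draws. This gives (a) and the bound for the probability.

Finally a phase multiplies $K$ by at most $1+nm(mn)^m\le L^{3L^2+4}$. Thus $K$ never exceeds $L^{4L^3}<2^{L^5}$, which gives (b). On other inputs we make the rule report failure if its instructions cannot be carried out within the polynomial time bound. q.e.d.

## 8. A trainer with polynomial learning time.

It remains to carry out this rule without any memory beyond $w_t$, and from an arbitrary $w_0$. The use of digits as a memory is familiar from Siegelmann and Sontag [13]. Abbe and Sandon [1] emulate algorithms by gradient descent on specially designed and initialized networks. Here there is a single linear unit, only errors can be used for writing, and the initial state may imitate a false record.

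The numbers $L=4n,8n,16n,\dots$ are called *levels*. To a level we attach

$$T=L^5,\qquad Q=2^L,\qquad Y=Q^{T+3},$$

and a unit $U_L$, defined by $U_{4n}=1$ and $U_{2L}=U_LY^{T+5}$.

For a real $v$, let $d_0,\dots,d_T$ be the digits in base $Y$, lowest first, of the residue of $\lfloor v/U_L+\tfrac12\rfloor$ modulo $Y^{T+1}$. We call $d_0$ the *clock* of $v$ at level $L$.

Put $\tau(u,v)=0$ if $uv>0$. For $uv\le0$ define it in four steps.

(i) Select the least level whose clock is at most $nT$ and above which all clocks vanish. Such a level exists, since the digits vanish when $U_L>2|v|$.

(ii) At this level, let $t\ge1$ be the least index with $d_t=0$. For $1\le s<t$, let $g_s$ be the residue of $d_s$ modulo $Q$, and put $\rho_s=d_s/g_s$. Interpret $u$ as $\xi(y_t)$, interpret $g_s$ as $y_t\cdot y_s$, and interpret the digits of $\rho_s$ in base $Q$, lowest first, as

$$1,\quad\xi(y_s)+1,\quad y_s\cdot y_1,\quad\dots,\quad y_s\cdot y_{s-1}. \tag{12}$$

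(iii) Form $\rho_t$ according to (12), and compute $k_t$ by the rule of lemma 6. If there is no such $t$, or a division or interpretation is impossible, or the rule fails, or $k_t\ge Y$, use $t=1$ and $\rho_t=k_t=0$ instead.

(iv) Put

$$\tau(u,v)=U_L\big[\,1+\rho_tY^t+u\,(Y^{T+1}+k_tY^{T+2})\,\big]. \tag{13}$$

We call this a step of level $L$. Since $0\le\rho_t<Q^{T+1}$ and $t\le T$, we have

$$0<u\,\tau(u,v)<U_LY^{T+3}. \tag{14}$$

In particular $\tau$ is error-correcting. On an error it uses $v$ only through $\lfloor2v\rfloor$, and it is computable in time polynomial in $n$ and $\log(2+|v|)$.

The clocks prevent a false record from detaining the process.

LEMMA 7. *For any $w_0$ and any sequence of stimuli, there are at most $N(nT+2)$ steps of level $L$. The steps of levels below $L$ change the response to any stimulus by less than $U_L/4$ in total.*

*Proof.* We use induction on the level. The second assertion is trivial for the lowest level; assume it for $L$.

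Fix $f\in F$, and let $\sigma_f$ be the sum of $f\cdot x$ over the stimuli $x$ on which steps of level $L$ have been made so far. By (13), these steps add $\sigma_f$, modulo $Y$, to the clock of $w\cdot f$ at level $L$. Steps of higher levels leave this clock unchanged. The initial state and the lower levels together contribute one of two fixed consecutive integers.

Hence a step of level $L$ can be made on $f$ only when $\sigma_f$ lies in a fixed set of $nT+2$ residues modulo $Y$.

By (10), every step of level $L$ increases $\sigma_f$ by at least 1 and at most $n$. Moreover $nN(nT+2)<Y$. So the values of $\sigma_f$ just before the first $N(nT+2)+1$ such steps would be distinct modulo $Y$. Each stimulus could account for at most $nT+2$ of these steps, which is impossible. This proves the first assertion.

By (14), the steps of level at most $L$ change a response by less than $U_LY^{T+4}+U_L/4<U_{2L}/4$. This is the second assertion for $2L$. q.e.d.

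Put $L_*=8n+p^{-2}+\log_2(1+\|w_0\|)$.

LEMMA 8. *If $L\ge L_*$, the probability that a step of level above $L$ ever occurs is at most $3L^4e^{-\sqrt L/2}$.*

*Proof.* We have $U_L\ge2^{(L/2)^6}$, so $|w_0\cdot f|\le U_L/4$ for every $f$. By lemma 7, the initial state and the lower levels together contribute less than $U_L/2$ to any response. Until the first step of level $L$, all digits at levels $L$ and above therefore vanish, and no higher level is selected. If this first step occurs, it is made with $t=1$.

Suppose that $t$ steps of level $L$ have been made, where $1\le t\le T$, on stimuli $y_1,\dots,y_t$ and in accordance with the auxiliary process. By (13), $w\cdot f/U_L$ differs by less than $1/2$ from

$$\sum_{s\le t}f\cdot y_s+\sum_{s\le t}(f\cdot y_s)\rho_sY^s+Y^{T+1}\sum_{s\le t}\xi(y_s)\,f\cdot y_s+Y^{T+2}\,W_t\cdot f. \tag{15}$$

The clock at level $L$ lies between 1 and $nT$, and all higher clocks vanish by lemma 7. So level $L$ is selected at the next error.

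Since $n\rho_s<Y$, we have $d_s=(f\cdot y_s)\rho_s\ne0$ for $1\le s\le t$, and $d_s=0$ for $t<s\le T$. As $\rho_s\equiv1$ modulo $Q$ and $n<Q$, step (ii) recovers the true data whenever $t<T$.

The first three terms of (15) have total absolute value at most $2nTY^{T+1}<Y^{T+2}-1$. Hence $w\cdot f$ has the sign of $W_t\cdot f$ whenever this integer is not zero.

It follows that, as long as (b) and (c) of lemma 6 hold, the first $T$ errors from $y_1$ onward follow the law of the auxiliary process. If (a) holds too, a solution is reached without leaving level $L$, and no further step is made. Finally $pL\ge\sqrt L$, so lemma 6 gives the bound. q.e.d.

By lemmas 7 and 8, the expected number of errors is at most

$$\sum_{L<2L_*}N(nL^5+2)+\sum_{L\ge L_*}N\big(n(2L)^5+2\big)\,3L^4e^{-\sqrt L/2}=O(NL_*^6),$$

the sums being over levels. Before time $T^*$, each draw is an error with conditional probability at least $p$. So $E(T^*)$ is at most $1/p$ times the expected number of errors. Since $N/p\le p^{-2}\le L_*$, we arrive at:

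THEOREM 3. *For every $n$ there is an integer-valued error-correcting trainer $\tau(u,v)$, computable in time polynomial in $n$ and $\log(2+|v|)$, with the following property. For every separable binary list in $\mathbb R^n$, every distribution giving each stimulus probability at least $p$, and every initial state $w_0\in\mathbb R^n$, the process* (1) *reaches a solution with probability one and stays there, and*

$$E(T^*)\le C\big(n+p^{-2}+\log(1+\|w_0\|)\big)^7,$$

*where $C$ is an absolute constant.*

On the list of theorem 1, with $w_0=0$, this trainer has expected learning time $O(n^{28})$. Every monotone procedure covered by that theorem needs more than $n^{n/120}$ steps, with probability tending to one.
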